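\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\rb}{\bar r}
\newcommand{\ths}{\theta^{\star}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Price of Dropping Incoherence: Batch Complexity of Multi-Task Reinforcement Learning with Low Rank Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-rank rewards allow related reinforcement learning tasks to share data. Guo and Moothedath study $T$ tasks with deterministic rewards of rank $r$, no incoherence condition, and $d$-dimensional features generated by the environment. They collect all reward data in one batch. This paper determines how much can be saved with $L$ batches. For horizon one, $T\le d$ and every fixed $L\le r$, learning optimal policies for all tasks takes $\Theta(rd(T/r)^{1/L})$ episodes. With $r+1$ batches the cost falls to $O(rd+T\log T)$. The lower bound is unconditional and already holds at accuracy $d^{-4L}$. The matching algorithm uses only linear algebra, and both bounds extend to longer horizons. We also determine the effect of the accuracy $\epsilon$. For sub-Gaussian features, $T=d$ and $r\le d^{1/100}$, a budget of order $d(r+\log d)$ episodes requires $\Theta(\min\{r,\log d,1+\log(1/\epsilon)/\log d\})$ batches.
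\end{abstract}

\section{Introduction}
In multi-task reinforcement learning (RL), several agents act in one Markov Decision Process (MDP) with different rewards. If the $T$ reward parameters span an $r$-dimensional subspace of $\bR^d$, they have about $r(T+d)$ degrees of freedom, far fewer than $Td$. Joint learning usually exploits this under an incoherence condition, which makes every direction of the subspace visible in many tasks. Without it, a direction may belong to a single task, and the learner has to find that task.

Guo and Moothedath \cite{gm} drop both incoherence and Gaussian features. They stress that in RL the features come from the environment and cannot be designed. Their method runs every task equally often, in a single batch. The earlier method of Nagaraj et al.~\cite{nagaraj} comes within logarithmic factors of $r(T+d)$ episodes, but it chooses anew which tasks to run in each of $O(\log T)$ iterations. Every such choice is a round of coordination among the agents.
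{\em How many batches are needed before low-rank structure pays off, and how much does each batch save?}

If one could show the same features to all tasks, two batches would suffice (Remark~\ref{rem:design}). We prove that features drawn by the environment can force logarithmically many batches, even though rewards are noiseless. The reason is that a small difference between two tasks is invisible until their common part has received order $d$ observations. Nesting such differences forces the learner to uncover them one at a time.

With $H$ the horizon and $\rb=rH$, the contributions are the following.
\begin{itemize}
\item We give an algorithm that recovers all rewards exactly from
$O(T(r+\log T)+\rb d(T/\rb)^{1/L})$
episodes in $L$ batches, under the feature condition of \cite{gm}. For $L>r$, the second term becomes $\rb d$ (Theorem~\ref{thm:upper}).
\item For $L\le r$, we prove that every learner needs $\Omega(L^{-1}\rb d(T/\rb)^{1/L})$ episodes to find $d^{-4L}$-optimal policies (Theorem~\ref{thm:lower}). The dynamics may be known, and computation is unrestricted. Hence the exponent $1/L$ and the collapse at $L=r+1$ are both exact.
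\item For sub-Gaussian features and small rank, we show that two further batches reduce the error by a power of $d$, within a near-linear total budget (Theorem~\ref{thm:accuracy}). Together with the lower bound, this gives the order of the number of batches needed at every accuracy when $T=d$ (Corollary~\ref{cor:rounds}).
\end{itemize}
\noindent{\bf Organization:} Section~\ref{sec:rel} reviews earlier work, Section~\ref{sec:prob} defines the model, and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:analysis} contains the theorems and proofs. Section~\ref{sec:conc} lists what remains open.

\section{Related Work}\label{sec:rel}
\noindent{\bf Low-rank reinforcement learning:}
The model is due to Nagaraj et al.~\cite{nagaraj}. For constant feature parameters, the leading term in the cost of their reward estimation is $Hr(T+d\log T)\log d$. Their estimator is not claimed to be efficient. Theorem~2 of \cite{gm} states a parameter error $O(\delta_0\sqrt d)$ from order $r(T+d)d^2/(\delta_0\sigma^\star_{\min})^2$ episodes per task, where $\sigma^\star_{\min}$ is the least nonzero singular value of the reward matrix. Since $r\sigma_{\min}^{\star2}\le Td$, this is at least $r^2d/\delta_0^2$. We use the model of \cite{gm} and none of its estimates.

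\noindent{\bf Low-rank matrix recovery:}
One batch suffices under incoherence or task diversity \cite{nayer,tripuraneni}. For matrix completion with a coherent row space, Krishnamurthy and Singh \cite{ks} show that passive sampling needs order $Td$ entries. This is the analogue of our case $L=1$. They also give a sequential algorithm that tests each column against the current subspace and measures it fully if the test fails; see also \cite{bbv}. Our algorithm uses the same test. Its analysis is a weighted form of Clarkson's sampling lemma \cite{clarkson,gw}. Our main contribution is the range between the passive and sequential extremes, above all the lower bound for $L\ge2$.

\noindent{\bf Limited adaptivity:}
Kacham and Woodruff \cite{kw} prove round lower bounds for matrix recovery from freely chosen measurements. Their bounds depend on noise. Haghtalab, Montasser and Qiao \cite{hmq} obtain an overhead $k^{\Theta(1/L)}$ for learning one classifier on $k$ distributions in $L$ rounds. Neither result covers noiseless low-rank rewards. Hidden groups of geometrically decreasing size are a familiar device in round lower bounds. To keep our groups hidden from exact observations, we use the translation property of Laplace-type densities known from differential privacy \cite{dmns}.

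\noindent{\bf Selecting representative tasks:}
Theorem~\ref{thm:accuracy} combines three known tools. They are sampling by squared residuals \cite{drvw}, estimating inner products of regression vectors from $o(d)$ samples \cite{kv,kong}, and barycentric spanners \cite{ak}.

\section{Problem Formulation}\label{sec:prob}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The orthogonal projection onto $V$ is $P_V$, and $e_i$ is a standard basis vector. Logarithms are natural. The positive constants $c,C$ may change between lines and are absolute unless stated otherwise. A term $o(1)$ tends to zero as $d\to\infty$, uniformly in all other parameters.

\subsection{Multi-Task Linear MDP}
As in \cite{gm}, the $T$ tasks share finite state and action spaces, a horizon $H$, an initial distribution, and a transition kernel that is linear in an embedding $\phi$ with $\|\phi\|_1\le1$. Task $t$ has deterministic rewards
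\[
R_{ht}(s,a)=\ip{\ths_{ht}}{\psi(s,a)}\in[0,1],
\]
where $\psi(s,a)\in\bR^d$, $\|\psi(s,a)\|\le1$ and $\|\ths_{ht}\|\le\sqrt d$.

\begin{assumption}\label{as:rank}
For each $h$, the space $\cW_h^\star=\mathrm{span}\{\ths_{ht}:t\in[T]\}$ has dimension at most $r\le\frac12\min(T,d)$.
\end{assumption}

We put $\rb=rH$ and assume $\rb\le T$ throughout. The next condition is the one that the exploration stage supplies in \cite[Proposition~2]{gm}.

\begin{assumption}\label{as:cover}
Under a known policy $\hat\Pi$, the feature $\psi_h$ at each step $h$ satisfies, for all unit vectors $z$,
\[
\bE|\ip{\psi_h}{z}|\ge\frac{\zeta}{\sqrt d},\qquad
\bE\ip{\psi_h}{z}^2\le\frac1{d\xi^2}.
\]
\end{assumption}

We write $\rho=\zeta^2\xi^2$. Only the algorithm of Section~\ref{sec:accuracy} needs the following extra condition.

\begin{assumption}\label{as:subg}
Under $\hat\Pi$, $\|\ip{\psi_h}{z}\|_{\psi_2}\le\kappa/\sqrt d$ for all $h$ and all unit vectors $z$.
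\end{assumption}

\subsection{Learning Objective}
The learner knows everything except the reward parameters. Thus we regard the two reward-free stages of \cite{gm} as complete and count only the episodes that collect rewards.

In a \emph{batch}, the learner submits a list of task--policy pairs, with repetitions allowed. One independent episode is run for each pair. The learner then sees all states, actions and rewards. The list may depend on earlier batches and on private randomness.

An \emph{$(L,N,\epsilon)$-learner} for a class of instances always uses at most $L$ batches and $N$ episodes. On each instance of the class, with probability at least $3/4$, it returns policies that are $\epsilon$-optimal for all $T$ tasks. Values are averaged over the initial state.

\section{Batched Recovery of Low Rank Rewards}\label{sec:alg}
Algorithm~\ref{alg:main} collects two kinds of data, both under $\hat\Pi$. A \emph{short record} has $K$ episodes and a \emph{long record} has $D$ episodes, where
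\begin{align*}
K&=\lceil(2r+8\log(16TH))/\rho\rceil,\\
D&=\lceil(2d+8\log(16TH))/\rho\rceil.
\end{align*}
A long record determines the parameters of its task, and no task receives more than one. The algorithm keeps the spans $\cW_h$ of the parameters found in this way. Call task $t$ \emph{explained} if $\ths_{ht}\in\cW_h$ for every $h$.

Let $\Psi_{ht}\in\bR^{K\times d}$ contain the step-$h$ features in the short record of task $t$, and let $Y_{ht}=\Psi_{ht}\ths_{ht}$ be the rewards. The short records serve to recognize explained tasks. They are collected once and reused after every batch. Set $m=T$ if $L=1$, and
\[
m=\Big\lceil\frac{6\rb}{L-1}(T/\rb)^{1/L}\Big\rceil\quad\text{if }2\le L\le r .
\]

\begin{algorithm}[t]
\caption{Exact recovery in $L\le r$ batches}\label{alg:main}
\begin{algorithmic}[1]
\State $U\gets[T]$ and $\cW_h\gets\{0\}$ for all $h$
\For{$\ell=1,\dots,L$, while $U\ne\emptyset$}
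\State If $\ell<L$, select $m$ independent uniform tasks from $U$. If $\ell=L$, select all of $U$, giving up if $|U|>m$.
\State In one batch, collect long records of the selected tasks and, if $\ell=1$, short records of all tasks.
\State Solve for the parameters of the selected tasks and add them to the spaces $\cW_h$.
\State $U\gets\{t: Y_{ht}\notin\Psi_{ht}\cW_h\text{ for some }h\}$
\EndFor
\State Find $\hat\theta_{ht}\in\cW_h$ with $\Psi_{ht}\hat\theta_{ht}=Y_{ht}$.
\State {\bfseries Output:} optimal policies for the estimated rewards
\end{algorithmic}
\end{algorithm}

For $L>r$ we use a simpler schedule. The first batch collects only short records. Each of the next $r$ batches collects, for every $h$, the long record of one task with $Y_{ht}\notin\Psi_{ht}\cW_h$, if there is one.

\section{Theoretical Analysis}\label{sec:analysis}
\subsection{Preliminaries}
\begin{prop}\label{prop:rm}
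(\cite[Theorem~5.39, Corollary~5.35]{vershynin}.) Let $Z$ be an $n\times k$ matrix with independent isotropic rows of sub-Gaussian norm at most $\kappa'$. For $u\ge0$, with probability at least $1-2e^{-c'u^2}$, all singular values of $Z$ are within $C'\sqrt k+u$ of $\sqrt n$. Here $c',C'$ depend only on $\kappa'$. For standard Gaussian entries, one may take $C'=1$ and $c'=1/2$.
\end{prop}

\begin{prop}\label{prop:span}
Under Assumption~\ref{as:cover}, let $V$ be a fixed subspace of dimension at most $k$. A matrix whose rows are $n\ge(2k+8\log(1/\delta))/\rho$ independent copies of $\psi_h$ is injective on $V$ with probability at least $1-\delta$.
\end{prop}
\begin{proof}
By Cauchy--Schwarz, $\bP(\ip{\psi_h}{z}\ne0)\ge\rho$ for every $z\neq0$. While the kernel in $V$ is nonzero, each new row therefore reduces its dimension with conditional probability at least $\rho$. The failure probability is at most $\bP(\mathrm{Bin}(n,\rho)\le n\rho/2)\le e^{-n\rho/8}\le\delta$.
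\end{proof}

\subsection{Guarantees on Exact Recovery}\label{sec:upper}
We first show that a batch either explains most remaining tasks or adds many dimensions.

\begin{lemma}\label{lem:potential}
Fix spaces $\cW_h$ and a nonempty set $U$ containing all unexplained tasks. Add to these spaces the parameters of $m$ independent uniform tasks from $U$. Let $\Delta$ be the increase in $\sum_h\dim\cW_h$, and let $U'$ be the set of tasks still unexplained. For $0<\lambda\le1$,
\[
\bE\big[|U'|e^{-\lambda\Delta}\big]\le |U|/(\lambda m).
\]
\end{lemma}
\begin{proof}
Draw $m+1$ independent uniform tasks from $U$. Call index $i$ \emph{essential} if its task is unexplained after the other $m$ tasks are added. Let $\Delta_i$ be the increase in dimension caused by those $m$ tasks, and let $k$ be the number of essential indices.

When tasks are added one at a time, each essential task enlarges some $\cW_h$. Hence $\Delta_i\ge k-1$ for all $i$. By exchangeability,
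\begin{align*}
\bE\Big[\frac{|U'|}{|U|}e^{-\lambda\Delta}\Big]
&=\frac1{m+1}\bE\sum_{i\text{ essential}}e^{-\lambda\Delta_i}\\
&\le\frac{\bE[ke^{-\lambda(k-1)}]}{m+1}\le\frac{e^{\lambda-1}}{\lambda(m+1)} .
\end{align*}
The last step uses $xe^{-\lambda x}\le1/(e\lambda)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:rank} and~\ref{as:cover}, the method of Section~\ref{sec:alg} recovers all $\ths_{ht}$ exactly with probability at least $3/4$. It is an $(L,N,0)$-learner with
\[
N\le\frac C\rho\,T(r+\log T)+\frac C\rho\begin{cases}
\rb d\,(T/\rb)^{1/L},&L\le r,\\
\rb d,&L>r.
\end{cases}
\]
Recovering the parameters takes polynomially many arithmetic operations in $N,H,d$.
\end{theorem}
\begin{proof}
Draw both records of every task in advance. By Proposition~\ref{prop:span} and a union bound, with probability at least $7/8$ every $\Psi_{ht}$ is injective on $\cW_h^\star$ and every long record spans $\bR^d$ at every step. Fix such records. Long records then give exact parameters, so $\cW_h\subseteq\cW_h^\star$. By injectivity, $Y_{ht}\in\Psi_{ht}\cW_h$ holds if and only if $\ths_{ht}\in\cW_h$, and in that case $\hat\theta_{ht}=\ths_{ht}$. It remains to show that all tasks become explained.

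This is immediate for $L=1$. For $L>r$, each batch after the first enlarges every $\cW_h\ne\cW_h^\star$. So $r$ such batches and $\rb$ long records suffice.

For $2\le L\le r$, apply Lemma~\ref{lem:potential} to the first $L-1$ batches with $\lambda=(L-1)/\rb$. The total dimension never exceeds $\rb$. With $a=e\rb/(L-1)$, the set $U$ before the last batch satisfies
\[
\bE|U|\le Te^{\lambda\rb}(\lambda m)^{-(L-1)}=T(a/m)^{L-1}.
\]
Since $m\ge2a(T/\rb)^{1/L}$, Markov's inequality gives
\[
\bP(|U|>m)\le\frac Ta\Big(\frac am\Big)^L\le\frac{L-1}{e\,2^L}<\frac18 .
\]
If $|U|\le m$, the last batch explains all remaining tasks. At most $\min(T,Lm)$ long records are collected, and $Lm\le13\rb(T/\rb)^{1/L}$. The bound on $N$ follows, using $H\le T$. Each update solves polynomially many linear systems.
\end{proof}

\begin{remark}\label{rem:design}
Suppose the learner could impose one matrix $\Psi_h$, injective on $\cW_h^\star$, on all tasks. The vectors $Y_{ht}$ would have the same linear dependencies as the $\ths_{ht}$. The first batch would identify a basis among the tasks, and the second would measure it with $\rb$ long records. The lower bound below thus comes from the independence of the features across tasks.
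\end{remark}

\subsection{Lower Bound}\label{sec:lower}
Throughout this subsection, $d$ exceeds an absolute constant and $1\le J\le d/2$ is an integer. Put
\[
p=d-1,\quad M=\lfloor p/16\rfloor,\quad \eta=d^{-2},\quad \nu=d^{-4J}.
\]

\noindent{\bf The environment.}
The state space is a finite $\nu$-net of the unit sphere in $\bR^p$. At each step, the state $x$ is the net point nearest to a fresh uniform unit vector $g$. This kernel is linear in the constant embedding $\phi=e_1$. The actions are $a=\pm1$, and
\[
\psi(x,a)=\tfrac12\big(d^{-1/2},\,ax\big).
\]
Let $\hat\Pi$ choose actions uniformly, and put $\mu=\bE|g_1|\ge\sqrt{2/(\pi p)}$. For a unit vector $z=(z_0,z')$, symmetry in $a$ gives
\begin{align*}
\bE|\ip{\psi}{z}|&\ge\tfrac12\max\Big\{\frac{|z_0|}{\sqrt d},(\mu-\nu)\|z'\|\Big\}\ge\frac1{4\sqrt d},\\
\bE\ip{\psi}{z}^2&\le\tfrac14\Big(\frac{z_0^2}d+(p^{-1/2}+\nu)^2\|z'\|^2\Big)\le\frac1d .
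\end{align*}
So Assumption~\ref{as:cover} holds with $\zeta=1/4$ and $\xi=1$. The vector $\sqrt p\,g$ has bounded sub-Gaussian norm \cite{vershynin}, so Assumption~\ref{as:subg} holds with an absolute constant $\kappa_0$. Let $\mathcal C$ be the class of all instances that satisfy Assumptions~\ref{as:rank}--\ref{as:subg} with these constants.

For $v\in\bR^p$, the parameter $\theta(v)=(\sqrt d/2,v)$ gives the reward
\[
\tfrac14+\tfrac12a\ip vx .
\]
It is admissible when $\|v\|\le1/2$. Either action reveals exactly $\ip vx$.

\noindent{\bf A chain of tasks.}
We first treat $H=1$. Fix an integer $\beta\ge1$ and a set $\cT_0$ of $\beta^J$ tasks. For $k\in[J]$, let $\cT_k$ be a uniform subset of $\cT_{k-1}$ of size $\beta^{J-k}$. Write $\cT_J=\{t^\star\}$. Independently, draw i.i.d.\ vectors $b_1,\dots,b_J\in\bR^p$ with density proportional to $e^{-8p\|b\|}$.

Tasks outside $\cT_1$ have parameter zero. A task $t\in\cT_1$ has parameter $\theta(v_t)$, where
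\[
v_t=\sum_{k\ge1:\ t\in\cT_k}\eta^{k-1}b_k .
\]
A chain has at most $J$ distinct nonzero parameters. Call it \emph{valid} if $1/16\le\|b_k\|\le1/4$ for all $k$. In a valid chain, $\|v_t\|\le1/2$.

Fix a learner that always uses at most $L$ batches and $n$ episodes on the chain. Extend it arbitrarily, within these limits, to invalid chains. Number its episodes consecutively, and let episode $i$ use the $i$-th term $x_i$ of an i.i.d.\ sequence of states.

To define the next event only, append $M$ extra episodes of $t^\star$ to the run. Let $\cE$ be the event that
\begin{enumerate}
\item the chain is valid;
\item for each $k\in[J]$, the first $M$ states seen on $\cT_k$ form an $M\times p$ matrix whose $M$ singular values are at least $1/4$;
\item $b_J$ is at distance at least $1/(16d)$ from the span of $b_1,\dots,b_{J-1}$ and the first $M$ states seen on $t^\star$.
\end{enumerate}

\begin{lemma}\label{lem:regular}
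$\bP(\cE)=1-o(1)$.
\end{lemma}
\begin{proof}
The variable $8p\|b_k\|$ has the Gamma distribution with shape $p$ and rate one. By Chernoff's bound, 1) fails with probability at most $2Je^{-p/6}$.

Given the chain and the learner's random seed, the task of episode $i$ is determined by $x_1,\dots,x_{i-1}$. For each $k$, the first $M$ states seen on $\cT_k$ are therefore i.i.d.\ and independent of the chain. Before rounding, they are distributed as the normalized rows of an $M\times p$ Gaussian matrix. By Proposition~\ref{prop:rm}, its singular values lie in $[\sqrt p/2,3\sqrt p/2]$ except with probability $2e^{-p/32}$. Its row norms are then at most $3\sqrt p/2$, so the normalized matrix has singular values at least $1/3$. Rounding changes them by at most $\nu\sqrt M\le1/12$. A union bound over $k$ proves 2).

The span in 3) is independent of $b_J$ and has dimension at most $J-1+M<p$. Choose a unit vector $z$ orthogonal to it. The direction of $b_J$ is uniform, so $\bP(|\ip z{b_J}|\le\|b_J\|/d)\le C/\sqrt d$. Together with 1), this proves 3).
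\end{proof}

The next lemma shows that the learner must run $t^\star$ more than $M$ times.

\begin{lemma}\label{lem:reflect}
Let $\epsilon\le d^{-4J}$. The probability that $\cE$ holds, $t^\star$ receives at most $M$ episodes, and the returned policy for $t^\star$ is $\epsilon$-optimal is at most $1/2$.
\end{lemma}
\begin{proof}
Fix all randomness except $b_J$. Let $I$ be the set of episodes run on $t^\star$, and let $V$ be the span of $b_1,\dots,b_{J-1}$ and $\{x_i:i\in I\}$. Replace $b_J$ by its reflection $P_Vb_J-P_{V^\perp}b_J$. By induction over the episodes, the whole run is unchanged, including $I$ and the output. Each of the finitely many values of $I$ thus corresponds to a set of vectors $b_J$ that is invariant under its own reflection. Since the density of $b_J$ is radial, this defines a measure-preserving involution.

The involution preserves the event that the chain is valid, $|I|\le M$ and $\|P_{V^\perp}b_J\|\ge1/(16d)$. This event contains $\cE\cap\{|I|\le M\}$. It suffices to show that, on it, no policy is $\epsilon$-optimal for both members of a pair.

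The two values of $v_{t^\star}$ are $v^\pm=v^0\pm\delta$, where $v^0\in V$, $\delta\perp V$ and $\|\delta\|\ge d^{1-2J}/16$. A policy has value $\frac14+\frac12\ip v{\bE[ax]}$, and $\|\bE[ax]\|\le\mu+\nu$. The optimal value is at least $\frac14+\frac12(\mu-\nu)\|v\|$. Since $\|v^0\|\le\|v^+\|=\|v^-\|\le1/2$, the two suboptimalities sum to at least
\begin{align*}
&(\mu-\nu)\|v^+\|-(\mu+\nu)\|v^0\|\\
&\qquad\ge\frac{\mu\|\delta\|^2}{\|v^+\|+\|v^0\|}-\nu
\ge(cd^{3/2}-1)d^{-4J}.
\end{align*}
For large $d$, this exceeds $2\epsilon$.
\end{proof}

We now show that the learner cannot locate $t^\star$ in time.

\begin{lemma}\label{lem:hidden}
If $\beta\ge2$ and $L\le J$, the probability that $\cE$ holds and $t^\star$ receives more than $M$ episodes is at most
\[
\frac{64\,n}{p\,\beta\,(J-L+1)} .
\]
\end{lemma}
\begin{proof}
Put $f_0=0$. For $\ell\ge1$, let $f_\ell$ be the least $k\in[J]$ such that $\cT_k$ receives at most $M$ episodes in the first $\ell$ batches. Put $f_\ell=J+1$ if there is no such $k$. The sequence $f_\ell$ is nondecreasing. With $t_i$ the task of episode $i$, define
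\[
Z=\sum_{\ell=0}^{L-1}\ \sum_{i\text{ in batch }\ell+1}\big|\{k:f_\ell<k\le J,\ t_i\in\cT_k\}\big| .
\]

\emph{Step 1: reaching $t^\star$ makes $Z$ large.}
If $t^\star$ receives more than $M$ episodes, then $f_L=J+1$. At least $J-L+1$ elements $k$ of $[J]$ do not occur among $f_1,\dots,f_{L-1}$. For each of them there is an $\ell$ with $f_\ell<k<f_{\ell+1}$. The first $\ell+1$ batches then place more than $M$ episodes on $\cT_k$, and $Z$ counts $k$ for every one of these episodes. Thus
\begin{equation}\label{eq:Zlarge}
Z\ge(M+1)(J-L+1)\ge\tfrac p{16}(J-L+1).
\end{equation}

\emph{Step 2: the sets beyond $f_\ell$ stay hidden.}
Fix $\ell\ge1$ and $1\le j<J$. Condition on the seed, the whole sequence of states, the sets $\cT_1,\dots,\cT_j$, and all $b_k$ with $k\ne j$. The remaining variables are $b_j$ and $\bT=(\cT_{j+1},\dots,\cT_J)$, and they are independent. All rewards of tasks outside $\cT_j$ are now fixed.

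Fix also a \emph{pattern}: a set $I$ of at most $M$ episode numbers, and a task $\bar t_i\in\cT_j$ for each $i\in I$. Say that the run \emph{follows} the pattern if $f_\ell=j$, the episodes on $\cT_j$ in the first $\ell$ batches are exactly those in $I$, and $t_i=\bar t_i$ for $i\in I$. Let $X$ have rows $x_i$, $i\in I$, and define
\begin{gather*}
y=Xb_j+\eta\,w(\bT),\\
w_i(\bT)=\sum_{k>j:\ \bar t_i\in\cT_k}\eta^{k-j-1}\ip{b_k}{x_i}.
\end{gather*}
This definition involves no adaptive choices. Observing task $\bar t_i$ in state $x_i$ is equivalent to observing $y_i$. We can replay the learner with the answers $y_i$, stopping if it departs from the pattern. Hence whether the run follows the pattern is a function of $y$ alone. When it does, the list for batch $\ell+1$ is also a function of $y$.

If the run follows the pattern and $\cE$ holds, then $X$ has full row rank, its pseudoinverse satisfies $\|X^\dagger\|\le4$, and $\|b_k\|\le1/4$ for $k>j$. These conditions involve only quantities that we have fixed, so we may restrict attention to choices that satisfy them. For $I\neq\emptyset$, the density of $Xb_j$ is
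\[
\varphi(y)\ \propto\ \int_{\ker X}e^{-8p\|X^\dagger y+z\|}\,dz .
\]
The triangle inequality gives $\varphi(y)\le e^{32p\|y-y'\|}\varphi(y')$. Also $|w_i|\le1/2$, so $\|w(\bT)-w(\bT')\|\le\sqrt M$ for any $\bT,\bT'$. Therefore
\[
\frac{\varphi(y-\eta w(\bT))}{\varphi(y-\eta w(\bT'))}\le e^{32p\eta\sqrt M}\le e^{8/\sqrt d}\le2 .
\]
By Bayes' rule, conditioning on $y$ at most doubles the probability of any value of $\bT$. This is trivially true for $I=\emptyset$ as well. So for every task $t$,
\begin{equation}\label{eq:post}
\sum_{k>j}\bP(t\in\cT_k\mid y)\le2\sum_{k>j}\beta^{j-k}\le4/\beta .
\end{equation}

\emph{Step 3: conclusion.}
For a given $\ell$, the run follows at most one pattern. Apply \eqref{eq:post} to each episode of batch $\ell+1$, and sum over $j$ and the patterns. The contribution of this batch to $\bE[Z\mathbf 1_{\cE}]$ is at most $4/\beta$ times its expected size. Runs with $f_\ell\ge J$ contribute nothing. The same bound holds for the first batch, which is independent of the chain. Hence $\bE[Z\mathbf 1_{\cE}]\le4n/\beta$. Markov's inequality and \eqref{eq:Zlarge} finish the proof.
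\end{proof}

Running several independent chains gives the main lower bound.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, let $1\le L\le J\le r$ be integers, and let $\epsilon\le d^{-4J}$. Every $(L,N,\epsilon)$-learner for $\mathcal C$ satisfies
\[
N\ \ge\ c\,\frac{J-L+1}{J}\,\rb d\,\Big(\frac T{\rb}\Big)^{1/J}.
\]
In particular, $N\ge cL^{-1}\rb d(T/\rb)^{1/L}$ whenever $L\le r$ and $\epsilon\le d^{-4L}$.
\end{theorem}
\begin{proof}
Put $\beta=\lfloor(T/\rb)^{1/J}\rfloor$, and suppose first that $\beta\ge2$. Assign $\lfloor r/J\rfloor$ chains to each step $h$. There are $q=H\lfloor r/J\rfloor\ge\rb/(2J)$ chains in all. Since $q\beta^J\le T$, we can place them on disjoint sets of tasks. A task in a chain has zero reward at all other steps, and unused tasks have zero rewards. Draw the chains independently, each conditioned on validity. Every step has at most $r$ distinct nonzero parameters, so the instance lies in $\mathcal C$.

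Some chain receives at most $N/q$ episodes in expectation. We obtain a learner for that chain alone by simulating the other chains and steps. Stop it before any batch that would bring its episode count above $n=10N/q$. By Markov's inequality, it succeeds with probability at least $3/4-1/10$, conditionally on validity. Lemmas~\ref{lem:regular}--\ref{lem:hidden} give
\[
0.65-o(1)\le\frac12+\frac{64\,n}{p\beta(J-L+1)}+o(1).
\]
Thus $N\ge c\,q\,p\,\beta(J-L+1)$. Since $\beta\ge\frac12(T/\rb)^{1/J}$, the claim follows.

If $(T/\rb)^{1/J}<2$, it suffices to prove $N\ge c\rb d$. Use the construction with $J$ and $\beta$ both replaced by one, so that there are $\rb$ chains of one task each. The same reduction, with Lemmas~\ref{lem:regular} and~\ref{lem:reflect} only, gives $10N/\rb>M$.
\end{proof}

\begin{remark}
For fixed $L\le r$, Theorems~\ref{thm:upper} and~\ref{thm:lower} match up to constants whenever the second term of Theorem~\ref{thm:upper} dominates. This includes all $T\le d$, because
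\[
\rb(T/\rb)^{1/L}\ge\rb+\log(T/\rb)\ge\max(r,\log T).
\]
For example, let $T=d$, $H=1$ and $r$ be fixed. With $1,2,\dots,r$ batches, exact learning takes order $d^2,d^{3/2},\dots,d^{1+1/r}$ episodes. With $r+1$ batches it takes $O(d\log d)$. In particular, no estimator for the one-batch protocol of \cite{gm} can have a worst-case cost of $o(d)$ episodes per task at accuracy $d^{-4}$.
\end{remark}

\subsection{Dependence on the Accuracy}\label{sec:accuracy}
Each level of a chain is smaller than the previous one by a power of $d$. We now show that, for sub-Gaussian features, such decay is necessary for a lower bound of this kind. In this subsection Assumptions~\ref{as:rank}--\ref{as:subg} hold and $\rb\le d^{0.01}$. Constants may depend on $\zeta,\xi,\kappa$, and $d$ is sufficiently large in terms of them.

Take short records of length $K=\lceil C(r+\log T)\rceil$, and put $\alpha=\frac\zeta2\sqrt{K/d}$. The known matrix $\Sigma_h=\bE\psi_h\psi_h^\top$ has eigenvalues in $[\zeta^2/d,1/(d\xi^2)]$. Apply Proposition~\ref{prop:rm} to the features projected onto $\cW_h^\star$ and whitened there. With probability at least $15/16$,
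\begin{equation}\label{eq:embed}
\alpha\|z\|\le\|\Psi_{ht}z\|\le C\alpha\|z\|
\end{equation}
for all $h,t$ and $z\in\cW_h^\star$. With probability at least $15/16$, all long records span $\bR^d$ at every step. Fix records with both properties. The steps $h$ are treated separately and in parallel, so we omit $h$.

Given the current space $\cW\subseteq\cW^\star$, let $\hat\theta_t$ minimize $\|Y_t-\Psi_t\theta\|$ over $\theta\in\cW$. Define
\[
s_t=\|Y_t-\Psi_t\hat\theta_t\|/\alpha,\qquad a_t=P_{\cW^\perp}\ths_t .
\]
The learner can compute $s_t$, and \eqref{eq:embed} gives
\begin{equation}\label{eq:resid}
\|a_t\|\le\|\ths_t-\hat\theta_t\|\le s_t\le C\|a_t\| .
\end{equation}
Put $\Phi=\sum_t\|a_t\|^2$ and $S=\sum_ts_t^2\le C\Phi$. Set $m=\lceil d^{0.05}\rceil$, $n=\lceil d^{0.9}\rceil$, $\sigma=d^{-0.3}$ and $\tau=9m^2\sigma$. While $S>0$, the learner runs \emph{phases} of two batches each.

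\emph{First batch.} Draw $t_1,\dots,t_m$ independently with probabilities $p_t=s_t^2/S$. For each $i$, run $2n$ fresh episodes of task $t_i$. From each observed feature $\psi$ and reward $y$, form
\begin{equation}\label{eq:unbiased}
P_{\cW^\perp}\Sigma^{-1}\psi\,\big(y-\ip{\psi}{\hat\theta_{t_i}}\big)/s_{t_i}.
\end{equation}
Let $u_i'$ and $u_i''$ be the averages of these vectors over the two halves of the episodes. Let $\widehat G$ be the symmetric part of the matrix $(\ip{u_i'}{u_j''})_{ij}$.

\emph{Second batch.} Let the columns of $V\in\bR^{m\times k}$ be orthonormal eigenvectors for the eigenvalues of $\widehat G$ above $\tau$. Choose a set $I$ of $k$ rows such that $V=FV_I$ with all $|F_{ij}|\le2$. By Cramer's rule, a maximizer of $|\det V_I|$ is such a set, and a suitable set can also be found efficiently \cite{ak}. Collect long records of the tasks $t_i$, $i\in I$, and add their parameters to $\cW$.

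\begin{lemma}\label{lem:phase}
Given the past, with probability at least $1-Crd^{-0.04}$, a phase increases $\dim\cW$ by exactly $|I|$ and replaces $\Phi$ by a value $\Phi'\le d^{-0.01}\Phi$.
\end{lemma}
\begin{proof}
Put $u_i=a_{t_i}/s_{t_i}$, so that $\|u_i\|\le1$. Let $G$ be the Gram matrix of the $u_i$. Given the sampled tasks, the vector \eqref{eq:unbiased} has mean $u_i$. By Cauchy--Schwarz, Assumption~\ref{as:subg} and \eqref{eq:resid}, its second moment in any unit direction is at most $C\|\Sigma^{-1}\|^2/d^2\le C$. So $u_i'$ and $u_j''$ are independent, with covariances of norm at most $C/n$. It follows that
\[
\bE\|\widehat G-G\|_{\rm F}^2\le Cm^2\Big(\frac1n+\frac d{n^2}\Big)\le Cd^{-0.7}.
\]
Thus the event $\mathcal G=\{\|\widehat G-G\|\le\sigma\}$ fails with probability at most $Cd^{-0.1}$.

Suppose $\mathcal G$ holds. The eigenvalues of $\widehat G$ are at least $-\sigma$, so every unit vector $z$ satisfies
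\[
z^\top Gz\ge\tau\|V^\top z\|^2-2\sigma .
\]
Since $V=FV_I$ has orthonormal columns, the singular values of $V_I$ are at least $1/\|F\|\ge1/(2m)$. For a unit vector $z$ supported on $I$, this gives $z^\top Gz\ge\sigma/4$. So the vectors $u_i$, $i\in I$, are linearly independent. They are orthogonal to $\cW$, so the dimension increases by $|I|$, and $|I|\le r$.

Let $P'$ project onto the orthogonal complement of the new $\cW$. For $i\notin I$, the vector $z=e_i-\sum_{j\in I}F_{ij}e_j$ has $V^\top z=0$ and $\|z\|^2\le1+4r$. Therefore, for large $d$,
\begin{equation}\label{eq:spanned}
\|P'u_i\|^2\le z^\top Gz\le(\tau+\sigma)(1+4r)\le1/m .
\end{equation}
For $i\in I$, we have $P'u_i=0$.

It remains to pass from the sampled tasks to all tasks, following \cite{drvw}. Let $A\in\bR^{T\times d}$ have rows $a_t$. Let $Q$ project onto its column space, so that $\sum_t\|Qe_t\|^2\le r$. Put
\[
\widetilde A=\frac1m\sum_{i=1}^m\frac{Qe_{t_i}a_{t_i}^\top}{p_{t_i}},\qquad
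\gamma_i=\frac{\|Qe_{t_i}\|\,s_{t_i}}{p_{t_i}} .
\]
Then $\bE\widetilde A=QA=A$ and $\bE\gamma_i^2\le rS$. The summands are independent and have Frobenius norm at most $\gamma_i$. Hence $\bE\|\widetilde A-A\|_{\rm F}^2\le rS/m$. On $\mathcal G$, \eqref{eq:spanned} gives $\|\widetilde AP'\|_{\rm F}^2\le m^{-2}\sum_i\gamma_i^2$. Since
\[
\Phi'=\|AP'\|_{\rm F}^2\le2\|A-\widetilde A\|_{\rm F}^2+2\|\widetilde AP'\|_{\rm F}^2,
\]
we obtain $\bE[\Phi'\mathbf 1_{\mathcal G}]\le4rS/m\le Crd^{-0.05}\Phi$. Markov's inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:accuracy}
Let Assumptions~\ref{as:rank}--\ref{as:subg} hold, let $d$ be sufficiently large, and let $\rb\le d^{0.01}$. For every $\epsilon\in(0,1)$ there is an $(L,N,\epsilon)$-learner with
\begin{align*}
L&\le C\Big(1+\frac{\log(T/\epsilon)}{\log d}\Big),\\
N&\le C\big(T(r+\log T)+\rb d\big).
\end{align*}
\end{theorem}
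\begin{proof}
Collect the short records, and then run at most $q$ phases for each step. A phase that satisfies the conclusion of Lemma~\ref{lem:phase} strictly enlarges $\cW$. So at each step, a first failure can occur only within the first $r$ phases. The probability of any failure is at most $1/8+CHr^2d^{-0.04}<1/4$.

Without a failure, at most $\rb$ long records are collected. The first batches of the phases use at most $2mn\rb\le Cd$ episodes in all. This gives the bound on $N$, which the learner enforces by stopping.

Initially $\Phi\le Td$. After $q$ phases, \eqref{eq:resid} gives
\[
\|\ths_{ht}-\hat\theta_{ht}\|^2\le CTd^{1-0.01q}.
\]
This is at most $(\epsilon/2H)^2$ for some $q\le C(1+\log(T/\epsilon)/\log d)$. The value of every policy is then estimated within $\epsilon/2$, so planning with the estimates gives $\epsilon$-optimal policies. The number of batches is $1+2q$.
\end{proof}

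\begin{remark}
If $\cW\ne\cW^\star$, then $\Phi\ge\sigma_{\min}^{\star2}$. Run until $S=0$, the same method therefore recovers the rewards exactly in $O(1+\log(T/\sigma^\star_{\min})/\log d)$ batches. The inverse accuracy and $1/\sigma_{\min}^\star$ enter the sample bound of \cite{gm} polynomially. Here they affect only the number of batches, and only logarithmically.
\end{remark}

\begin{corollary}\label{cor:rounds}
Let $H=1$, $T=d$ and $r\le d^{0.01}$, with $d$ sufficiently large. Fix a sufficiently large constant $C_0$. For $\epsilon\in[0,1)$, let $L^\star$ be the least $L$ for which $\mathcal C$ has an $(L,C_0d(r+\log d),\epsilon)$-learner. Then
\[
L^\star=\Theta\Big(\min\Big\{r,\ \log d,\ 1+\frac{\log(1/\epsilon)}{\log d}\Big\}\Big),
\]
with constants depending only on $C_0$.
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} with $L=\min(r+1,\lceil\log d\rceil)$, and from Theorem~\ref{thm:accuracy}.

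For the lower bound, write $L=L^\star\ge1$. The claim is immediate if $2L>r$ or $\epsilon>d^{-8L}$. Otherwise, Theorem~\ref{thm:lower} with $J=2L$ gives
\[
C_0(r+\log d)\ge c\,r\,(d/r)^{1/(2L)}\ge\frac{c\,r\log d}{L},
\]
where we used $e^x\ge x$. Hence $L\ge(c/C_0)\min(r,\log d)$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conc}
When features are drawn by the environment and incoherence is not assumed, the benefit of low-rank rewards is limited by the number of batches. For fixed $L\le r$, the cost of finding the shared subspaces exceeds $\rb d$ by the factor $(T/\rb)^{1/L}$, and this factor disappears at $L=r+1$.

Three questions remain. For growing $L$, our two episode bounds can differ by a factor $O(L)$. We have not proved a lower bound matching the additive term $T(r+\log T)$, which dominates when $T$ is much larger than $d$. Finally, Theorem~\ref{thm:accuracy} uses sub-Gaussian features and a small rank, and we do not know whether it holds under Assumptions~\ref{as:rank} and~\ref{as:cover} alone.

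\end{document}
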